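\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb I}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qh}{Q_{\mathrm{hash}}}
\newcommand{\Qs}{Q_{\mathrm{stab}}}
\renewcommand{\rho}{\varrho}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\large\bf Stabilizer codes can fail to achieve the capacity of Pauli channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

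\begin{document}
\maketitle

\begin{abstract}
Linear codes achieve the capacity of every classical additive-noise channel over a finite field.
We show that the quantum counterpart of this statement is false.
There is a Pauli channel on two qubits whose quantum capacity is strictly larger than the best rate achievable by stabilizer codes, whatever the decoder.
The same is true of a single qubit which is erased with probability $\frac12-2\sqrt q$ and otherwise suffers independent bit and phase flips with probability $q$, for any $0<q\le 10^{-4}$.
The proofs compare the classical channel describing the noise with its dual pure-state channel.
For stabilizer codes, erasure channels can be placed between the two, and hashing is then optimal.
We construct nonstabilizer codes which reverse the comparison.
The construction yields a general single-letter criterion for beating the hashing rate.
It implies that the capacity of the qubit depolarizing channel exceeds the hashing rate for all error probabilities $0.151\le p\le\frac34$, although that rate is still about $0.148$ at the lower end.
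The gains we prove are extremely small, and we do not separate stabilizer codes from general codes on the depolarizing channel itself.
\end{abstract}

\section{Introduction}
Symmetry of a channel usually means that codes with the same symmetry are as good as any others.
The basic example is Elias's theorem that linear codes achieve the capacity of the binary symmetric channel~\cite{elias}.
In quantum information theory, additive noise corresponds to Pauli channels and linear codes to stabilizer codes~\cite{gottesman}.
Random stabilizer codes achieve the hashing rate~\cite{bdsw}, and degenerate stabilizer codes do better for very noisy channels~\cite{dss,smithsmolin,fern,bausch}.
Whether stabilizer codes always reach the capacity has, to our knowledge, remained open.
Nonstabilizer codes have been found which outperform the best known stabilizer codes~\cite{bhalerao}, but this does not exclude better stabilizer codes.
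In the other direction, hashing has recently been shown to be optimal among all codes at low noise~\cite{singleletter,allnoise}, and among stabilizer codes in a much larger region~\cite{lyuhe}.
The rates of stabilizer codes are also studied in~\cite{hamada,tomamichel}.

Here we answer the question in the negative.
Our starting point is the duality of channels and codes developed by Renes~\cite{renes}.
The noise of a Pauli channel defines a classical channel $W$, whose dual $W^\perp$ has pure-state outputs.
An input state beats hashing exactly when $W^\perp$ is more helpful than $W$ in a decoding problem determined by that state.
For stabilizer states this is the problem of decoding a linear code, and there the two channels can be compared by way of erasure channels, whose duals are again erasure channels.
We show that the resulting order need not survive the passage to general states.

The paper proceeds as follows.
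Section~\ref{sec:prelim} fixes notation and defines the rates to be compared.
Section~\ref{sec:duality} relates the coherent information to duality in Proposition~\ref{prop:identity}, and gives a condition under which stabilizer codes cannot beat hashing in Theorem~\ref{thm:converse}.
This part follows the strategy of Lyu and He~\cite{lyuhe}.
The new ingredient is the family of codes in \S\ref{sec:codes}.
It leads to Theorem~\ref{thm:criterion}, which says that hashing is suboptimal whenever two single-letter inequalities hold at a common R\'enyi order.
For the depolarizing channel they hold from error probability $0.151$ onward (Corollary~\ref{cor:dep}).
The familiar degenerate codes overtake hashing only close to its zero at $p\approx0.189$, and we know of no earlier improvement at noise this low.
Finally, Theorem~\ref{thm:separation} in \S\ref{sec:separation} exhibits the two examples from the abstract, to which both theorems apply.

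\section{Preliminaries}
\label{sec:prelim}
\subsection{Mathematical setup}
Logarithms are to base two and $h$ is the binary entropy.
We write $H$ for both the Shannon and the von Neumann entropy, and $D(\rho,\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ for positive operators $\rho,\sigma$.
A system $A$ has dimension $|A|$, and $\mu$ denotes the maximally mixed state.

Hermitian Pauli operators $\sigma_a$ on $m$ qubits are labelled by $a\in\F_2^{2m}$, with a bit-flip coordinate and a phase-flip coordinate for each qubit.
The product $\sigma_a\sigma_c$ is proportional to $\sigma_{a+c}$, and $\sigma_a\sigma_c=(-1)^{[a,c]}\sigma_c\sigma_a$.
Here $[a,c]=\bar a\cdot c$, where $\bar a$ is $a$ with the two coordinates of each qubit exchanged.

It is convenient to allow the receiver some classical information about the noise.
A \emph{heralded Pauli channel} is specified by a joint distribution $P$ of a flag $y$, from a finite set, and an error $a$:
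\begin{align}
\cN_P(\rho)=\sum_{y,a}P(y,a)\,\ketbra y\otimes\sigma_a\rho\sigma_a\,.
\end{align}
A \emph{Pauli channel} is one with only a single flag value.
Erasure corresponds to a flag given which $a$ is uniform.
Tensor products of heralded Pauli channels are again of this form.

\subsection{Three rates}
Let $\psi$ be a purification of the input state $\rho$ with reference system $R$, and call the channel output $B$.
The coherent information is $I_c(\rho,\cN)=H(B)-H(RB)$, and the quantum capacity is~\cite{lloyd,shor,devetak}
\begin{align}
\label{eq:lsd}
Q(\cN)=\sup_n\tfrac1n\max_\rho I_c(\rho,\cN^{\otimes n})\,.
\end{align}
The hashing rate is $\Qh(\cN_P)=m-H(a|y)$, which is additive under tensor products.

A stabilizer code on $N$ qubits is a joint eigenspace of the $\sigma_c$ with $c\in S$, where $S\subset\F_2^{2N}$ is a subspace on which $[\cdot,\cdot]$ vanishes.
It encodes $k=N-\dim S$ qubits, and we denote the maximally mixed state on it by $\rho_S$.
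Let $\Qs(\cN)$ be the supremum of the rates $k/n$ at which stabilizer codes, with arbitrary decoders, transmit their $k$ qubits over $n$ uses of $\cN$ with entanglement fidelity tending to one.
By data processing and the quantum Fano inequality, fidelity $1-\delta$ requires $I_c(\rho_S,\cN^{\otimes n})\ge k(1-4\delta)-2$.
Together with the achievability of hashing by random stabilizer codes~\cite{bdsw,gottesman,hamada}, this gives
\begin{align}
\label{eq:stab}
\Qh(\cN)\le\Qs(\cN)\le\sup_n\tfrac1n\max_S I_c(\rho_S,\cN^{\otimes n})\le Q(\cN)\,.
\end{align}

\section{Duality and the hashing rate}
\label{sec:duality}
\subsection{The channel and its dual}
Consider a heralded Pauli channel on $N$ qubits, which may stand for many uses of a smaller channel.
Given an input $\rho$ with purification $\psi$, put $\psi_a=\sigma_a\psi\sigma_a$ and define
\begin{align}
D_E(\rho)&:=H(a|y)-\sum_yP(y)\,H\Big(\sum_aP(a|y)\psi_a\Big)\qquad\text{and}\label{eq:DE}\\
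D_B(\rho)&:=\sum_yP(y)\,D\Big(\sum_aP(a|y)\sigma_a\rho\sigma_a,\,\mu\Big)\,.\label{eq:DB}
\end{align}
The subscripts refer to the environment and the receiver.
Both quantities are nonnegative, vanish for $\rho=\mu$, and are additive for product inputs to product channels.
Since $H(B)=H(y)+N-D_B$ and $H(RB)=H(y)+H(a|y)-D_E$, we have
\begin{prop}
\label{prop:identity}
For any heralded Pauli channel $\cN$ and input $\rho$,
\begin{align}
\label{eq:identity}
I_c(\rho,\cN)=\Qh(\cN)+D_E(\rho)-D_B(\rho)\,.
\end{align}
\end{prop}
An identity of this kind is the basis of~\cite{lownoise}.
In the language of~\cite{renes}, it compares a channel with its dual.
Let $W$ be the classical channel taking $x\in\F_2^{2N}$ to $(y,x+a)$.
Up to equivalence, its dual $W^\perp$ takes $x$ to $y$ and the pure state $\sum_a\sqrt{P(a|y)}(-1)^{[a,x]}\ket a$.
Let $\Gamma$ be the channel $x\mapsto\psi_x$, write $\circledast$ for sending the same input through two channels, and write $H(\cdot)$ for the entropy of a uniform input given the output.
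Then
\begin{align}
D_E(\rho)=H(W\circledast\Gamma)\qquad\text{and}\qquad D_B(\rho)=H(W^\perp\circledast\Gamma)\,.
\end{align}
For the first equality, apply $\sigma_{x+a}$ to $\psi_x$.
For the second, apply $\sigma_a$ to $\psi_x$ controlled on $\ket a$.
This leaves $\sigma_x$ acting on a purification of the channel output, and the average over $x$ has entropy $N$ plus that of the output.

\subsection{Stabilizer codes}
For a stabilizer code, $\psi_a$ and $\psi_{a'}$ coincide if $a+a'\in S$ and are orthogonal otherwise.
Errors with distinct syndromes map the code to orthogonal spaces, and the syndrome of $a$ is the coset $\bar a+S^\perp$, with $\perp$ taken in the standard inner product.
Hence
\begin{align}
\label{eq:stabD}
D_E(\rho_S)=H(a\,|\,y,\,a+S)\qquad\text{and}\qquad D_B(\rho_S)=\dim S-H(\bar a+S^\perp\,|\,y)\,.
\end{align}
These are the equivocations of the linear code $S$ on $W$ and, by \cite[Theorem 3]{renes}, on $W^\perp$.
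Each can be compared with the equivocation on an erasure channel.
For a set of coordinates $T$, let $S_T$ be the subspace of words of $S$ supported in $T$.
\begin{lemma}
\label{lem:erasure}
Let $S\subset\F_2^n$ be a subspace, and let $a\in\F_2^n$ have independent bits with $\Pr[a_j=1]=q_j$.
Let $T$ and $T'$ contain each $j$ independently, with probabilities $\log\big(1+2\sqrt{q_j(1-q_j)}\big)$ and $1-h(q_j)$, respectively.
Then
\begin{align}
H(a\,|\,a+S)&\le\E\dim S_T\qquad\text{and}\label{eq:upper}\\
\dim S-H(a+S^\perp)&\ge\E\dim S_{T'}\,.\label{eq:lower}
\end{align}
\end{lemma}
The first inequality is due in essence to Samorodnitsky~\cite{samorodnitsky,hss}, and the second is a standard consequence of Mrs.\ Gerber's lemma~\cite{wynerziv}.
We need them for unequal $q_j$, so a proof is included in Appendix~\ref{app:erasure}.

Now consider a heralded Pauli channel on one qubit in which, given $y$, the bit and phase flips are independent with probabilities $q_1(y)$ and $q_2(y)$.
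Define random subsets $T_E$ and $T_B$ of $\{1,2\}$ by drawing $y$ and then including each $j$ independently, with
\begin{align}
\Pr[j\in T_E\,|\,y]=\log\Big(1+2\sqrt{q_j(y)(1-q_j(y))}\Big)\qquad\text{and}\qquad\Pr[j\in T_B\,|\,y]=1-h(q_{3-j}(y))\,.
\end{align}
Call the channel \emph{admissible} if the distributions of $T_E$ and $T_B$ have a coupling with $T_E\subseteq T_B$.
The coupling need not use the same flag for both sets.
\begin{theorem}
\label{thm:converse}
If $\cN$ is a tensor product of admissible channels, then $\Qs(\cN)=\Qh(\cN)$.
\end{theorem}
\begin{proof}
Fix $n$ and a stabilizer code for $\cN^{\otimes n}$.
For each value of the flags, apply \eqref{eq:upper} to $a$ and \eqref{eq:lower} to $\bar a$, and then average.
By \eqref{eq:stabD} this gives $D_E(\rho_S)\le\E\dim S_T$ and $D_B(\rho_S)\ge\E\dim S_{T'}$.
Here $T$ consists of independent copies of $T_E$, one for each qubit, and $T'$ of independent copies of $T_B$.
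Coupling them qubit by qubit so that $T\subseteq T'$ shows that $D_E(\rho_S)\le D_B(\rho_S)$.
The claim follows from \eqref{eq:identity} and \eqref{eq:stab}.
\end{proof}
This is a simple instance of the method of Lyu and He~\cite{lyuhe}.
Their criterion is sharper, and shows for example that $\Qs=\Qh$ for the depolarizing channel up to $p\approx0.14639$.
The version above has the advantage that it can be checked by hand in our examples.

\section{Codes which beat hashing}
\label{sec:codes}
\subsection{The construction}
The input consists of an \emph{address} register $A$ and a \emph{control} register $C$.
The address is sent through $n$ uses of a heralded Pauli channel $\cN_1$ on $m_1$ qubits, with distribution $P_1$.
Its dimension is $d=2^{m_1n}$.
The control is sent through $Mr$ uses of a heralded Pauli channel $\cN_2$ on $m_2$ qubits, with distribution $P_2$.
These uses are divided into $M$ blocks of length $r$, where $M$ is a large multiple of $d$.

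Fix a nonzero $c\in\F_2^{2m_2}$.
Let $\chi_i$ be the operator $\sigma_c^{\otimes r}$ acting on the $i$th block, and let $c_i$ be its Pauli label.
With indices inside kets taken modulo $d$, define the map $u$ from $C$ to $AC$ and the state $\rho$ by
\begin{align}
\label{eq:state}
u=\frac1{\sqrt M}\sum_{i=1}^M\ket i_A\otimes\chi_i\qquad\text{and}\qquad\rho=\frac{uu^*}{|C|}=\mu+\frac1{M|C|}\sum_{i\ne j}\ket i\bra j\otimes\chi_i\chi_j\,.
\end{align}
Thus the joint eigenvalues $x\in\{\pm1\}^M$ of the $\chi_i$ determine a pure state of the address, proportional to $\sum_ix_i\ket i$.

The two terms in \eqref{eq:identity} depend on the control noise in different ways.
Noise in a block dephases the corresponding branch of the superposition, so $D_B$ decays exponentially in $r$, up to a factor $\log d$.
On the other hand, $D_E$ measures how hard it is to identify the error from $\psi_a$.
Occasionally the address suffers an error from a class with many more than $d$ members.
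The corresponding states then crowd into a small subspace, and moderately long blocks do not suffice to tell them apart.
We will see that this rare event can outweigh $D_B$.

The following quantities govern the two effects.
For $0<\beta<1$ and $s=(1-\beta)/\beta$, let
\begin{align}
H_\beta(P)&:=\frac1s\log\sum_y\Big(\sum_aP(y,a)^\beta\Big)^{1/\beta}\,,\\
Z_\beta(P,c)&:=\sum_{y,a}P(y,a)^\beta P(y,a+c)^{1-\beta}\,,\qquad\text{and}\\
\Theta(P,c)&:=\sum_yP(y)\,\theta_y^2\,,\qquad\text{where}\quad\theta_y=\sum_aP(a|y)(-1)^{[a,c]}\,.
\end{align}
The first is Arimoto's conditional R\'enyi entropy.
The second is the Chernoff coefficient between the outputs of $W$ for inputs $0$ and $c$, and the third is the average squared overlap of the outputs of $W^\perp$ for the same inputs.

\subsection{The receiver}
\begin{lemma}
\label{lem:receiver}
For $\rho$ as in \eqref{eq:state}, $D_B(\rho)\le\Theta(P_2,c)^r\log(3d)$.
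\end{lemma}
\begin{proof}
By data processing we may omit the noise on the address.
Fix the flags of the control, and let $t_i$ be the product of the $\theta_y$ over the $i$th block.
Then $|t_i|\le1$, and $\E\,t_i^2=\Theta(P_2,c)^r$ on averaging over the flags.
For $i\neq j$ the noise multiplies $\chi_i\chi_j$ by $t_it_j$.
The output is therefore $\omega+(\mu-\omega')$, where
\begin{align}
\omega=\frac{u_tu_t^*}{|C|}\,,\qquad u_t=\frac1{\sqrt M}\sum_it_i\ket i\otimes\chi_i\,,\qquad\omega'=\frac1{M|C|}\sum_it_i^2\ketbra i\otimes\id_C\,.
\end{align}
Observe that $\mu-\omega'\ge0$ and $\omega'=\omega_A\otimes\mu_C$.
Let $w=\tr[\omega]=\frac1M\sum_it_i^2$.
If $w=0$ the output is $\mu$.
Otherwise, joint convexity and homogeneity of $D$ give
\begin{align}
\label{eq:convexity}
D(\omega+\mu-\omega',\mu)\le D(\omega,\omega')=w\big[H(\omega_A/w)+\log|C|-H(\omega/w)\big]\,.
\end{align}
The joint eigenvalues of the $\chi_i$ are uniformly distributed, so for independent random signs $x_i$,
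\begin{align}
\tr[\omega^2]=\frac1{|C|}\,\E\,\Big\|\frac1{\sqrt M}\sum_ix_it_i\ket i\Big\|^4\le\frac{3w^2}{|C|}\,.
\end{align}
Here we used $\E\|\sum_ix_iv_i\|^4=(\sum_i\|v_i\|^2)^2+2\sum_{i\ne j}\langle v_i,v_j\rangle^2$ for real vectors $v_i$.
The von Neumann entropy is at least the collision entropy, so $H(\omega/w)\ge\log|C|-\log3$.
Thus \eqref{eq:convexity} is at most $w\log(3d)$, and averaging over the flags completes the proof.
\end{proof}

\subsection{The environment}
The lower bound on $D_E$ is a counting argument.
It rests on the following observation.
\begin{lemma}
\label{lem:crowd}
Let $\bar\psi$ be the uniform mixture of $L$ pure states.
Suppose that $\tr[\Pi\bar\psi]\ge w>0$ for a projector $\Pi$ of rank at most $wL/8$.
Then $\log L-H(\bar\psi)\ge w$.
\end{lemma}
\begin{proof}
Since $\bar\psi$ has rank at most $L$, its eigenvalues form a distribution on $L$ points.
The relative entropy of this distribution with respect to the uniform one is $\log L-H(\bar\psi)$.
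The $\operatorname{rank}\Pi$ largest eigenvalues have total weight $w'\ge w$, while the same points have uniform weight at most $w/8$.
By data processing,
\begin{align}
\log L-H(\bar\psi)\ge w'\log8+(1-w')\log(1-w')\ge w'(3-\log e)\ge w\,.
\end{align}
\end{proof}

In what follows, the \emph{type} of a sequence of channel uses is the empirical distribution of its pairs $(y,a)$.
Choose a type $\cS$ of length $n$ for the address, and let $\eta>0$ be its probability.
Every flag sequence compatible with $\cS$ forms this type with the same number $K$ of errors.
Choose also a type $\cT$ of length $r$ for a control block, and let $\cT'$ be the type obtained by adding $c$ to every error.
Denote the probabilities of $\cT$ and $\cT'$ by $f$ and $g$, and assume both are positive.
\begin{lemma}
\label{lem:environment}
If $Kg\ge16d$, then $D_E(\rho)\ge\eta f/4$ for all sufficiently large multiples $M$ of $d$.
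\end{lemma}
\begin{proof}
A purification of $\rho$ is $u\ket\Phi$, with $\ket\Phi$ maximally entangled between $C$ and the reference.
Write an error as $(e,z)$, where $e$ acts on the address and $z$ on the control.
The Bell vectors $\ket{\Phi_z}=\sigma_z\ket\Phi$ are orthonormal, and
\begin{align}
\label{eq:vectors}
\ket{\psi_{e,z}}=\frac1{\sqrt M}\sum_{i=1}^M\zeta_{z,i}\,\sigma_e\ket i\otimes\ket{\Phi_{z+c_i}}
\end{align}
for some phases $\zeta_{z,i}$.
The labels $z+c_i$ are distinct, so the terms in the sum are orthogonal.

Fix all flags.
The \emph{histogram} of $z$ is the list $\nu=(\nu_\tau)$, where $\nu_\tau$ is the number of blocks of type $\tau$.
Partition the errors into classes according to the type of the address and the histogram.
Errors in the same class are equiprobable.
Let $L$ be the size of a class and $\bar\psi$ the uniform mixture of its states.
The entropy of a mixture exceeds the average entropy of its components by at most the entropy of the weights, so \eqref{eq:DE} implies
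\begin{align}
\label{eq:classes}
D_E(\rho)\ge\E\big[\log L-H(\bar\psi)\big]\,.
\end{align}
The average is over flags and classes, and every term in it is nonnegative.

Call a class \emph{good} if the address has type $\cS$, $\nu_\cT\ge Mf/2$, and $\nu_{\cT'}\ge Mg/2$.
The blocks are independent and identically distributed, and independent of the address.
By the law of large numbers, a good class therefore occurs with probability at least $\eta/2$ once $M$ is large.
It remains to show that $\log L-H(\bar\psi)\ge f/2$ for each good class.

Let $k_\tau$ be the number of errors on one block which form type $\tau$ with a given compatible flag sequence.
For a histogram $\nu$ compatible with the flags, the number of $z$ with that histogram is
\begin{align}
N(\nu)=\kappa\prod_\tau\frac{k_\tau^{\nu_\tau}}{\nu_\tau!}\,.
\end{align}
Here $\kappa$ depends only on the flags: it is the product, over empirical flag distributions, of the factorial of the number of blocks having that distribution.
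Our class has size $L=KN(\nu)$.
Let $\nu'$ be the histogram obtained by changing one block from type $\cT$ to type $\cT'$.
Since $k_\cT=k_{\cT'}$, the ratio $N(\nu')/N(\nu)$ equals $\nu_\cT/(\nu_{\cT'}+1)$ if $\cT\ne\cT'$, and equals $1$ otherwise.
In both cases it is at most $\nu_\cT/\nu_{\cT'}$.

Now let $\Pi$ be the identity on $A$ tensored with the projector onto the Bell vectors whose labels have histogram $\nu'$.
Whenever block $i$ has type $\cT$, the label $z+c_i$ has histogram $\nu'$.
By \eqref{eq:vectors}, then, $\tr[\Pi\bar\psi]\ge w:=\nu_\cT/M$.
Meanwhile,
\begin{align}
\frac{\operatorname{rank}\Pi}L=\frac{dN(\nu')}{KN(\nu)}\le\frac{d\,\nu_\cT}{K\nu_{\cT'}}\le w\,\frac{2d}{Kg}\le\frac w8\,.
\end{align}
Lemma~\ref{lem:crowd} gives $\log L-H(\bar\psi)\ge w\ge f/2$, as required.
\end{proof}

\subsection{A single-letter criterion}
Optimizing over the two types gives the main result of this section.
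\begin{theorem}
\label{thm:criterion}
Let $\cN_1$ and $\cN_2$ be heralded Pauli channels on $m_1$ and $m_2$ qubits, with distributions $P_1$ and $P_2$.
Suppose that for some $0<\beta<1$ and $c\in\F_2^{2m_2}$,
\begin{align}
\label{eq:criterion}
H_\beta(P_1)>m_1\qquad\text{and}\qquad Z_\beta(P_2,c)>\Theta(P_2,c)^\beta\,.
\end{align}
Then $Q(\cN_1\otimes\cN_2)>\Qh(\cN_1\otimes\cN_2)$.
In particular, if \eqref{eq:criterion} holds with $\cN_1=\cN_2=\cN$, then $Q(\cN)>\Qh(\cN)$.
\end{theorem}
\begin{proof}
Abbreviate $Z=Z_\beta(P_2,c)$ and $\Theta=\Theta(P_2,c)$, and recall that $s=(1-\beta)/\beta$.
The second hypothesis forces $c\neq0$ and $Z>0$.
Define the distributions
\begin{align}
\tilde P_1(y,a)&=2^{-sH_\beta(P_1)}P_1(y,a)^\beta\Big(\sum_{a'}P_1(y,a')^\beta\Big)^s\qquad\text{and}\\
\tilde P_2(y,a)&=Z^{-1}P_2(y,a)^\beta P_2(y,a+c)^{1-\beta}\,.
\end{align}
Let $\tilde H$ be the conditional entropy of $a$ given $y$ under $\tilde P_1$.
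On the support we have $\tilde P_1(y,a)/P_1(y,a)=\tilde P_1(a|y)^{-s}2^{-sH_\beta(P_1)}$, and so $D(\tilde P_1,P_1)=s(\tilde H-H_\beta(P_1))$.
By the first hypothesis,
\begin{align}
\label{eq:address}
\Delta:=\tilde H-m_1>0\qquad\text{and}\qquad D(\tilde P_1,P_1)<s\Delta\,.
\end{align}
Next, let $\alpha$ be the relative entropy of $\tilde P_2$ with respect to $P_2(y,a)$, and $b$ its relative entropy with respect to $P_2(y,a+c)$.
Both are finite, and $\beta\alpha+(1-\beta)b=-\log Z$.
The second hypothesis thus reads $\alpha+sb<-\log\Theta$.
We may therefore pick finite numbers $b'>b$ and $\gamma$ such that
\begin{align}
\label{eq:control}
\alpha+sb'<\gamma\qquad\text{and}\qquad\Theta\le2^{-\gamma}\,.
\end{align}

Set $\lambda=\Delta/b'$ and $r=\lfloor\lambda n\rfloor$.
As $n\to\infty$, choose types $\cS$ and $\cT$ converging to $\tilde P_1$ and $\tilde P_2$, and supported within their supports.
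The usual estimates for type classes~\cite{ck} give
\begin{align}
K=2^{n\tilde H+o(n)}\,,\quad\eta=2^{-nD(\tilde P_1,P_1)+o(n)}\,,\quad f=2^{-n\lambda\alpha+o(n)}\,,\quad g=2^{-n\lambda b+o(n)}\,.
\end{align}
Then $Kg/d=2^{n\lambda(b'-b)+o(n)}$ tends to infinity, so Lemma~\ref{lem:environment} applies for large $n$ and a suitable $M=M(n)$.
Using \eqref{eq:address} and $\Delta=\lambda b'$, it yields
\begin{align}
D_E(\rho)\ge2^{-n\lambda(\alpha+sb')+o(n)}\,.
\end{align}
Lemma~\ref{lem:receiver}, whose bound does not depend on $M$, yields $D_B(\rho)\le2^{-n\lambda\gamma+o(n)}$.
By \eqref{eq:control}, $D_E(\rho)>D_B(\rho)$ for some finite $n$.

Finally, append maximally mixed inputs until $\cN_1$ and $\cN_2$ are used equally often.
This changes neither $D_E$ nor $D_B$, so \eqref{eq:identity} and \eqref{eq:lsd} give the first claim.
The second follows because $Q(\cN\otimes\cN)=2Q(\cN)$.
\end{proof}

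Let us apply this to the two most familiar examples.
The depolarizing channel applies each of $X$, $Y$, and $Z$ with probability $p/3$.
The BB84 channel applies $X$ and $Z$ independently, each with probability $q$.
\begin{corollary}
\label{cor:dep}
The quantum capacity strictly exceeds the hashing rate for the qubit depolarizing channel with $0.151\le p\le\frac34$, and for the BB84 channel with $0.09\le q\le\frac12$.
\end{corollary}
\begin{proof}
Take $\beta=0.82$ and let $c$ label $X$.
Without flags, the first condition in \eqref{eq:criterion} says $\sum_aP(a)^\beta>2^{0.18}$, and $2^{0.18}<1.13289$.
For the depolarizing channel at $p=0.151$,
\begin{align}
\sum_aP(a)^\beta>1.13299\,,\qquad Z_\beta>0.694\,,\qquad\Theta^\beta=(1-\tfrac43p)^{1.64}<0.692\,.
\end{align}
For the BB84 channel at $q=0.09$,
\begin{align}
\sum_aP(a)^\beta>1.13296\,,\qquad Z_\beta>0.736\,,\qquad\Theta^\beta=(1-2q)^{1.64}<0.723\,.
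\end{align}
The noisier channels in each family arise by convolving $P$ with another distribution.
This cannot increase $\Theta$.
Nor can it decrease $\sum_aP(a)^\beta$ or $Z_\beta$, as both are concave and translation invariant in $P$.
\end{proof}
The hashing rates at the two endpoints are about $0.148$ and $0.127$.
Hence the interval of noise levels on which hashing achieves the capacity of the depolarizing channel, studied in~\cite{singleletter,allnoise,lownoise}, must end below $p=0.151$.

\section{Stabilizer codes and capacity}
\label{sec:separation}
Theorem~\ref{thm:converse} requires the noise to be weak enough and Theorem~\ref{thm:criterion} requires it to be strong enough.
The two requirements turn out to be compatible.
Let $\mathcal F(q_1,q_2)$ be the qubit Pauli channel which applies $X$ with probability $q_1$ and, independently, $Z$ with probability $q_2$.
\begin{theorem}
\label{thm:separation}
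For each of the following channels $\cN$,
\begin{align}
\Qs(\cN)=\Qh(\cN)<Q(\cN)\,.
\end{align}
\begin{enumerate}
\item[(a)] The two-qubit Pauli channel $\mathcal F(0.075,\,0.075)\otimes\mathcal F(10^{-10},\,0.4968)$.
\item[(b)] For any $0<q\le10^{-4}$, the qubit channel which erases its input with probability $\eps=\frac12-2\sqrt q$ and otherwise applies $\mathcal F(q,q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we check the hypotheses of Theorems~\ref{thm:converse} and~\ref{thm:criterion}, with $c$ the label of $X$.

Start with (a).
A channel $\mathcal F(q_1,q_2)$ is admissible if
\begin{align}
\label{eq:admissible}
\log\big(1+2\sqrt{q_j(1-q_j)}\big)\le1-h(q_{3-j})\qquad\text{for }j=1,2\,.
\end{align}
For the first factor, the left side is less than $0.611$ and the right side is greater than $0.615$.
For the second factor, put $\theta=1-2q_2=0.0064$.
When $j=1$, the left side is at most $2\times10^{-5}\log e$.
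By Pinsker's inequality the right side is at least $\frac12\theta^2\log e=2.048\times10^{-5}\log e$.
When $j=2$, the left side is $\log(1+\sqrt{1-\theta^2})\le1-\frac14\theta^2\log e<1-10^{-5}$, while $h(q_1)<10^{-8}$.
Thus both factors are admissible.

Now use the first factor for the address and the second for the control, with $\beta=0.7$.
We have $0.925^{0.7}+0.075^{0.7}>1.1100$ and $2^{0.15}<1.1096$.
Squaring gives $\sum_aP_1(a)^\beta>2^{0.3}$, which is $H_\beta(P_1)>1$.
For the control,
\begin{align}
Z_\beta=(1-q_1)^{0.7}q_1^{0.3}+q_1^{0.7}(1-q_1)^{0.3}>10^{-3}\qquad\text{and}\qquad\Theta^\beta=\theta^{1.4}<8.5\times10^{-4}\,.
\end{align}
So \eqref{eq:criterion} holds.

Turning to (b), note that $0.48\le\eps<\frac12$.
Given an erasure, both flip probabilities are $\frac12$, so that $T_E=\{1,2\}$ and $T_B=\emptyset$.
In the stated range $h(q)\le q\log(e/q)\le0.15\sqrt q$.
Therefore
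\begin{align}
\Pr[T_E\ne\emptyset]&\le\eps+2(1-\eps)\cdot2\sqrt q\,\log e\le\eps+3.1\sqrt q\qquad\text{and}\\
\Pr[T_B=\{1,2\}]&=(1-\eps)(1-h(q))^2\ge1-\eps-0.16\sqrt q\ge\eps+3.8\sqrt q\,.
\end{align}
We can thus couple the two sets so that $T_B=\{1,2\}$ whenever $T_E\ne\emptyset$, and the channel is admissible.

For the criterion, use the same channel for address and control.
Take $s=12\sqrt q\le0.12$, that is, $\beta=1/(1+s)$.
Then $2^{sH_\beta(P)}\ge\eps4^s+1-\eps$, and
\begin{align}
\eps4^s+1-\eps-2^s=(2^s-1)\big(\eps2^s-(1-\eps)\big)\,.
\end{align}
This is positive, since $\log\frac{1-\eps}\eps=\log\frac{1+4\sqrt q}{1-4\sqrt q}\le11.6\sqrt q<s$.
Hence $H_\beta(P)>1$.
Next, $\sqrt q\log(1/q)$ is increasing in the stated range, so $q^{1-\beta}\ge q^s\ge10^{-0.48}>0.331$.
It follows that
\begin{align}
Z_\beta\ge\eps+(1-\eps)(1-q)\,q^{1-\beta}>0.65\qquad\text{and}\qquad\Theta^\beta\le(1-\eps)^\beta\le0.52^{1/1.12}<0.56\,,
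\end{align}
which establishes \eqref{eq:criterion}.
\end{proof}
The stabilizer capacity is about $0.231$ in (a), and is $1-2\eps-2(1-\eps)h(q)$ in (b).
The precise parameters are not important.
The continuity bound of Leung and Smith~\cite{leungsmith} controls the change in coherent information per channel use uniformly over all blocklengths and inputs.
It therefore applies both to $Q$ and to the upper bound on $\Qs$ in \eqref{eq:stab}.
In particular, $\Qs<Q$ on a nonempty open set of two-qubit Pauli channels.

\section{Discussion}
\label{sec:discussion}
We have seen that the capacity of a Pauli channel is not always determined by stabilizer codes.
In terms of duality, a channel can be at least as good as its dual for every linear code, and yet be worse once the code is replaced by a general family of pure states $\psi_x$.
The same construction shows that hashing is suboptimal for the depolarizing channel well before the hashing rate vanishes.

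The mechanism has some precedents.
That the environment of a nearly noiseless channel retains a little coherent information was shown by Leung and Watrous~\cite{leungwatrous}, and Siddhu~\cite{siddhu} turned the underlying logarithmic singularities into examples of nonadditivity.
Assistance by erasure channels and other symmetric channels is also known to increase the coherent information~\cite{smithyard,ssw,iyer}.
In \eqref{eq:state} the role of such a side channel is played by atypical errors on the address, which the Pauli channel supplies by itself.

Our gains are far too small to be of practical use.
The quantity $D_E-D_B$ that we guarantee is exponentially small in the length of the address, and it is spread over an exponentially large control register.
It would be interesting to know how large $Q-\Qs$ can be, and whether a Pauli channel can have $\Qs=0$ and $Q>0$.

We have also not obtained a separation for a single-qubit Pauli channel without erasures.
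For the depolarizing channel the argument falls just short: stabilizer codes are known not to beat hashing up to $p\approx0.14639$~\cite{lyuhe}, while Corollary~\ref{cor:dep} begins at $p=0.151$.
Closing this gap from either side would show that stabilizer codes miss the capacity of that channel as well.

\appendix
\section{Comparison with erasure channels}
\label{app:erasure}
\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
We begin with \eqref{eq:upper}.
Let $P$ be the distribution of $a$, and define
\begin{align}
G(t)=\sum_{c\in S}\ \prod_{j:c_j=1}t_j\qquad\text{for }t\in[0,1]^n\,.
\end{align}
Compare the conditional distribution of $a$ on its coset with the one proportional to $\sqrt P$.
Gibbs' inequality followed by Jensen's inequality gives
\begin{align}
H(a\,|\,a+S)\le\E\log\sum_{c\in S}\sqrt{\frac{P(a+c)}{P(a)}}\le\log\sum_{c\in S}\sum_a\sqrt{P(a)P(a+c)}=\log G(t)\,,
\end{align}
where $t_j=2\sqrt{q_j(1-q_j)}$.

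For any $t$, the number $G(t)$ is the expected size of $S_U$ when $U$ contains each $j$ independently with probability $t_j$.
Fix $j$, and let $G_0$ and $G_1$ be the values of $G$ with $t_j$ set to $0$ and $1$.
Adding one coordinate to $U$ at most doubles $|S_U|$, so $v=\log(G_1/G_0)$ lies in $[0,1]$.
The function $v\mapsto\log(1-t_j+t_j2^v)$ is convex and vanishes at zero.
Since $G$ is affine in $t_j$,
\begin{align}
\log G(t)=\log G_0+\log(1-t_j+t_j2^v)\le(1-\lambda_j)\log G_0+\lambda_j\log G_1\,,
\end{align}
with $\lambda_j=\log(1+t_j)$.
Applying this to each coordinate in turn bounds $\log G(t)$ by the expectation of $\log|S_T|=\dim S_T$.

Now for \eqref{eq:lower}.
Write $q*v=q(1-v)+v(1-q)$.
Mrs.\ Gerber's lemma~\cite{wynerziv} states that $\xi\mapsto h(q*h^{-1}(\xi))$ is convex on $[0,1]$.
Its values at the endpoints are $h(q)$ and $1$, and hence
\begin{align}
\label{eq:mgl}
h(q*v)\le(1-h(q))\,h(v)+h(q)\qquad\text{for all }q,v\in[0,1]\,.
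\end{align}
Let $J(q_1,\dots,q_n)=H(a+S^\perp)$.
Fix $j$, and let $J_0$ and $J_{1/2}$ be the values of $J$ with $q_j$ set to $0$ and $\frac12$.
In the quotient $\F_2^n/S^\perp$, the image of $a$ is $V+a_j\delta_j$, where $\delta_j$ is the image of the $j$th unit vector and $V$ is independent of $a_j$.
If $\delta_j=0$, then $J$ does not depend on $q_j$.
Otherwise, condition on $V$ modulo $\delta_j$, which leaves two possible values, and apply \eqref{eq:mgl}.
In either case,
\begin{align}
J\le(1-h(q_j))\,J_0+h(q_j)\,J_{1/2}\,.
\end{align}
After doing this for every $j$, we are left with noise which vanishes on the random set $T'$ and is uniform on its complement.
For such noise, $H(a+S^\perp)$ is the dimension of the restriction of $S$ to the complement of $T'$, namely $\dim S-\dim S_{T'}$.
Taking the expectation over $T'$ gives \eqref{eq:lower}.
\end{proof}

\end{document}
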